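\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ox}{\overline{x}}
\newcommand{\sd}{\mathbin{\overset{*}{-}}}
\DeclareMathOperator{\dom}{dom}

\title{On the star-difference formula for the Dini-Hadamard subdifferential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.} We give a short proof of the formula of Bo\c{t} and Nechita for the Dini-Hadamard $\varepsilon$-subdifferential of a difference $g-h$. Their hypotheses on $h$ force its difference quotients to converge to the support function of its subdifferential, and the formula follows by cancelling this function. No starshapedness of $g$ is needed. We also show that the formula fails if spongious gap-continuity is assumed only for an $\eta$-subdifferential of $h$ with $\eta>0$, and we prove a sharp substitute in that case.

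\section{Introduction}

In this note we give a short and self-contained proof of the formula
\begin{equation}\label{formula}
\partial^-_\varepsilon (g-h)(\ox)=\partial^-_{\varepsilon+\eta}g(\ox)\sd\partial^-_\eta h(\ox),
\end{equation}
which expresses the \textit{Dini-Hadamard $\varepsilon$-subdifferential} of a difference as a \textit{star-difference}. It is the main result of Bo\c{t} and Nechita \cite{BN}, who assume that $g$ and $h$ are \textit{directionally approximately starshaped} at $\ox$ and that $g-h$ is calm there. They prove it for $\varepsilon=\eta=0$ when $\partial^-h$ is \textit{spongiously gap-continuous} at $\ox$ \cite[Theorem 8]{BN}, and state it for general $\varepsilon,\eta\geq0$ when $\partial^-_\eta h$ has this property \cite[Theorem 9]{BN}. Their work extends results of Amahroq, Penot and Syam \cite{APS} on the Fr\'echet subdifferential. Related formulae for two starshaped functions, under weaker conditions than gap-continuity, are due to Penot \cite{P11} and to Baias and Nechita \cite{BaN}.

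The proof in \cite{BN} first characterizes subgradients and starshaped functions in terms of sponges, and then treats the two inclusions separately. We observe instead that the hypotheses on $h$ alone make it Hadamard directionally differentiable in every nonzero direction, with a support function as derivative. Formula \eqref{formula} then reduces to the cancellation familiar from the theory of d.c.\ and quasidifferentiable functions (see \cite{BF,DR}). This gives both inclusions at once, for all $\varepsilon,\eta\geq0$, and removes the starshapedness assumption on $g$.

We thus obtain \cite[Theorem 8]{BN} in full, and the conclusion of \cite[Theorem 9]{BN} whenever $\partial^-h$ is spongiously gap-continuous. The remaining case of the latter theorem cannot be proved, because \textit{for $\eta>0$ it is false as stated}, already in $\R^3$. We show that its hypotheses place the star-difference between $\partial^-_\varepsilon(g-h)(\ox)$ and $\partial^-_{\varepsilon+2\eta}(g-h)(\ox)$, and that the loss of $2\eta$ cannot be reduced.

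Section 2 fixes the notation and records two immediate consequences of the definitions. Section 3 contains the proof of the formula, followed by the counterexample and the corrected statement.

\section{Preliminaries}

Let $X\neq\{0\}$ be a real Banach space with dual $X^*$. We write $S_X$ for its unit sphere, $B(u,\delta)$ for its open balls and $\overline B_{X^*}$ for the closed dual unit ball. Let $\varphi:X\to\R\cup\{+\infty\}$ and $x\in\dom\varphi:=\{y\in X:\varphi(y)<+\infty\}$. For $u\in X$ and $\varepsilon\geq0$, the \textit{Dini-Hadamard directional derivative} and \textit{$\varepsilon$-subdifferential} are
\begin{align*}
d^-\varphi(x;u)&:=\liminf_{t\downarrow0,\ v\to u}\frac{\varphi(x+tv)-\varphi(x)}{t},\\
\partial^-_\varepsilon\varphi(x)&:=\{x^*\in X^*:\langle x^*,u\rangle\leq d^-\varphi(x;u)+\varepsilon\|u\|\ \ \forall u\in X\}.
\end{align*}
The value $v=u$ is allowed in the lower limit. We put $\partial^-_\varepsilon\varphi(x):=\emptyset$ for $x\notin\dom\varphi$, and $\partial^-:=\partial^-_0$. The function $\varphi$ is \textit{calm} at $x\in\dom\varphi$ if, for some $c\geq0$, one has $\varphi(y)-\varphi(x)\geq-c\|y-x\|$ for all $y$ near $x$. Pontryagin's \textit{star-difference} of $A,D\subseteq X^*$ is $A\sd D:=\{x^*\in X^*:x^*+D\subseteq A\}$.

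Throughout, as in \cite{BN}, we consider $g,h:X\to\R\cup\{+\infty\}$ and a point
$$\ox\in\dom g\subseteq\dom h.$$
We set $f:=g-h$ with the convention $(+\infty)-(+\infty)=+\infty$, so that $g=f+h$. For $\eta\geq0$ we denote the \textit{support function} of $\partial^-_\eta h(\ox)$ by
$$\sigma_\eta(u):=\sup\{\langle z^*,u\rangle:z^*\in\partial^-_\eta h(\ox)\}.$$

Suppose that $\partial^-_\eta h(\ox)\neq\emptyset$. Taking the supremum over its elements, we see that $x^*$ belongs to $\partial^-_{\varepsilon+\eta}g(\ox)\sd\partial^-_\eta h(\ox)$ if and only if
\begin{equation}\label{member}
\langle x^*,u\rangle+\sigma_\eta(u)\leq d^-g(\ox;u)+(\varepsilon+\eta)\|u\|\quad\forall u\in X.
\end{equation}
If, in addition, $f$ is calm at $\ox$, then
\begin{equation}\label{zero}
d^-f(\ox;0)=d^-h(\ox;0)=d^-g(\ox;0)=0.
\end{equation}
Indeed, the first term is nonnegative by calmness, the second because $\partial^-_\eta h(\ox)\neq\emptyset$, and hence so is the third, since $g=f+h$. The choice $v=0$ shows that none of them is positive.

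Only two outside results will be used. One is the uniform boundedness principle: a pointwise bounded subset of $X^*$ is norm bounded. The other is the identity $\|u\|=\sup\{\langle x^*,u\rangle:x^*\in\overline B_{X^*}\}$.

\section{Subtracting a directionally approximately starshaped function}

We begin with the two hypotheses on $h$, in the form in which they appear in \cite{BN}. For the first, see also \cite{NP}. The second combines Treiman's sponges \cite{T} with Penot's gap-continuity \cite{P08}.

\begin{definition}
The function $h$ is \textit{directionally approximately starshaped} at $\ox$ if to each $\alpha>0$ and $u\in S_X$ there corresponds $\delta>0$ such that
$$h((1-s)\ox+sx)\leq(1-s)h(\ox)+sh(x)+\alpha s(1-s)\|x-\ox\|$$
whenever $s\in(0,1)$ and $x=\ox+tv$ with $t\in(0,\delta)$ and $v\in B(u,\delta)$.
\end{definition}

\begin{definition}
A \textit{sponge} around $\ox$ is a subset of $X$ which, for each $u\neq0$, contains $\ox+[0,\delta]\cdot B(u,\delta)$ for some $\delta>0$. A mapping $F:X\rightrightarrows X^*$ is \textit{spongiously gap-continuous} at $\ox$ if for each $\alpha>0$ there is a sponge around $\ox$ at every point $x$ of which one can find $y^*\in F(x)$ and $z^*\in F(\ox)$ with $\|y^*-z^*\|<\alpha$.
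\end{definition}

These hypotheses enter only through the next lemma. Its case $\eta=0$ suffices for the main theorem.

\begin{lemma}\label{key}
Let $\eta\geq0$. Suppose that $h$ is directionally approximately starshaped at $\ox$ and that $\partial^-_\eta h$ is spongiously gap-continuous at $\ox$. Then $\partial^-_\eta h(\ox)$ is nonempty and bounded, and for every $u\neq0$
\begin{equation}\label{limit}
\limsup_{t\downarrow0,\ v\to u}\left|\frac{h(\ox+tv)-h(\ox)}{t}-\sigma_\eta(u)\right|\leq\eta\|u\|.
\end{equation}
\end{lemma}

\begin{proof}
We may assume that $\ox=0$ and $h(0)=0$. Fix $u\in S_X$ and $\alpha>0$. The hypotheses provide $\delta>0$ such that, for every $x=tv$ with $t\in(0,\delta)$ and $v\in B(u,\delta)$, there are $y^*\in\partial^-_\eta h(x)$ and $z^*\in\partial^-_\eta h(0)$ with $\|y^*-z^*\|<\alpha$, and
\begin{equation}\label{star}
h(sx)\leq sh(x)+\alpha s(1-s)\|x\|\quad\forall s\in(0,1).
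\end{equation}
In particular, $h(x)$ is finite and $\partial^-_\eta h(0)\neq\emptyset$.

Dividing \eqref{star} by $s$ and letting $s\downarrow0$ gives $d^-h(0;x)\leq h(x)+\alpha\|x\|$, so that
$$\sigma_\eta(x)\leq h(x)+(\eta+\alpha)\|x\|.$$
Subtracting $h(x)$ in \eqref{star}, dividing by $1-s$ and letting $s\uparrow1$ gives $d^-h(x;-x)\leq-h(x)+\alpha\|x\|$, so that
$$h(x)\leq\langle y^*,x\rangle+(\eta+\alpha)\|x\|\leq\langle z^*,x\rangle+(\eta+2\alpha)\|x\|\leq\sigma_\eta(x)+(\eta+2\alpha)\|x\|.$$
After division by $t$, these two estimates yield
\begin{equation}\label{estimate}
\left|\frac{h(tv)}{t}-\sigma_\eta(v)\right|\leq(\eta+2\alpha)\|v\|\quad\forall t\in(0,\delta)\ \ \forall v\in B(u,\delta).
\end{equation}
In particular, $\sigma_\eta(u)$ is finite for every $u\in S_X$. By the uniform boundedness principle $\partial^-_\eta h(0)$ is bounded, and so $\sigma_\eta$ is Lipschitz. Letting $t\downarrow0$ and $v\to u$ in \eqref{estimate}, and then $\alpha\downarrow0$, proves \eqref{limit} for $u\in S_X$. Rescaling gives it for all $u\neq0$.
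\end{proof}

We can now prove the formula.

\begin{theorem}\label{main}
Let $g,h:X\to\R\cup\{+\infty\}$ and $\ox\in\dom g\subseteq\dom h$. Suppose that, at $\ox$, the function $h$ is directionally approximately starshaped, $\partial^-h$ is spongiously gap-continuous and $f:=g-h$ is calm. Then, for all $\varepsilon,\eta\geq0$,
$$\partial^-_\varepsilon f(\ox)=\partial^-_{\varepsilon+\eta}g(\ox)\sd\partial^-_\eta h(\ox).$$
\end{theorem}

\begin{proof}
By Lemma \ref{key} with $\eta=0$, the difference quotients of $h$ converge to the finite limit $\sigma_0(u)$ as $t\downarrow0$ and $v\to u\neq0$. Since $g=f+h$, we get
$$d^-h(\ox;u)=\sigma_0(u)\quad\text{and}\quad d^-g(\ox;u)=d^-f(\ox;u)+\sigma_0(u).$$
By \eqref{zero}, both identities hold for $u=0$ as well. The first gives $\sigma_\eta\leq\sigma_0+\eta\|\cdot\|$, and here equality holds because $\partial^-h(\ox)+\eta\overline B_{X^*}\subseteq\partial^-_\eta h(\ox)$. Thus \eqref{member} reads
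$$\langle x^*,u\rangle+\sigma_0(u)+\eta\|u\|\leq d^-f(\ox;u)+\sigma_0(u)+(\varepsilon+\eta)\|u\|\quad\forall u\in X.$$
Cancelling the real number $\sigma_0(u)+\eta\|u\|$ leaves the definition of $x^*\in\partial^-_\varepsilon f(\ox)$.
\end{proof}

\begin{remark}
(a) Theorem \ref{main} contains \cite[Theorem 8]{BN} and the case $\eta=0$ of \cite[Theorem 9]{BN}. It also gives the latter theorem for every $\eta\geq0$ under the sufficient condition proposed in \cite[Remark 12(b)]{BN}. This covers the uses of the formula in \cite[Corollaries 11 and 12, Theorem 14]{BN}.

(b) The two endpoint estimates drawn from \eqref{star} are known: they are the content of \cite[Lemma 6]{BN}, where they are taken from earlier work without proof. The passage from $y^*$ to $z^*$ also comes from \cite{BN}, which builds on \cite{APS}. In \cite{BN} one endpoint estimate is applied to $g$ and the other to $h$. Here both are applied to $h$, and uniform boundedness turns them into a derivative. This replaces the sponge characterizations \cite[Lemma 2, Theorem 3, Proposition 5]{BN}, the separate proof of one inclusion \cite[Proposition 4]{BN} and the reduction to $\varepsilon=\eta=0$ through \cite[Lemma 1]{BN}.

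(c) The bound $\|y^*-z^*\|<\alpha$ was used only through $\langle y^*-z^*,x-\ox\rangle\leq\alpha\|x-\ox\|$, so this inequality may replace it in the hypotheses. The idea of weakening gap-continuity to a one-sided condition of this kind is Penot's \cite{P11}; see also \cite{BaN}.
\end{remark}

We turn to the case in which spongious gap-continuity is assumed only for $\partial^-_\eta h$, with $\eta>0$. The following functions satisfy every hypothesis of \cite[Theorem 9]{BN}, but not its conclusion \eqref{formula}.

\begin{example}\label{counter}
Fix $\varepsilon\geq0$ and $\eta>0$. Let $X=\R^3$ with the maximum norm, let $\ox=0$, and put
$$g(x):=-(\varepsilon+\eta)\|x\|,\qquad h(x):=\eta\min\{x_1,x_2,x_3\}.$$
The functions $g$, $h$ and $f=g-h$ are Lipschitz and positively homogeneous. Hence each is calm and directionally approximately starshaped at $0$, and coincides with its own Dini-Hadamard directional derivative at $0$. As $h$ is $\eta$-Lipschitz, $0\in\partial^-_\eta h(x)$ for every $x$. Therefore $\partial^-_\eta h$ is spongiously gap-continuous at $0$.

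Clearly $\partial^-_{\varepsilon+\eta}g(0)=\{0\}$. Let $e_1,e_2,e_3$ be the standard basis and $e:=(1,1,1)$. Any $z^*\in\partial^-_\eta h(0)$ satisfies
$$\langle z^*,u\rangle\leq\eta\bigl(\min\{u_1,u_2,u_3\}+\|u\|\bigr)\quad\forall u\in\R^3.$$
The right-hand side vanishes at each $-e_i$, so the coordinates of $z^*$ are nonnegative. It also vanishes at the three vectors $e-2e_i$, whose sum is $e$, so $\langle z^*,e\rangle\leq0$. Hence $\partial^-_\eta h(0)=\{0\}$ and
$$\partial^-_{\varepsilon+\eta}g(0)\sd\partial^-_\eta h(0)=\{0\}.$$
However, $\|e\|=1$ and $d^-f(0;e)=-(\varepsilon+2\eta)$. Thus $0\notin\partial^-_\rho f(0)$ whenever $0\leq\rho<\varepsilon+2\eta$, and in particular for $\rho=\varepsilon$.
\end{example}

\begin{remark}
Put $h_\eta:=h+\eta\|\cdot-\ox\|$. The proof of \cite[Theorem 9]{BN} passes from the spongious gap-continuity of $\partial^-_\eta h$ to that of $\partial^-h_\eta$. This is the step that fails: the two mappings agree at $\ox$, but need not agree at nearby points.
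\end{remark}

The last theorem gives the conclusion that follows from each of these two assumptions.

\begin{theorem}\label{corrected}
Let $g,h:X\to\R\cup\{+\infty\}$, $\ox\in\dom g\subseteq\dom h$ and $\varepsilon,\eta\geq0$. Suppose that $h$ is directionally approximately starshaped at $\ox$ and that $f:=g-h$ is calm at $\ox$.

(a) If $\partial^-_\eta h$ is spongiously gap-continuous at $\ox$, then
$$\partial^-_\varepsilon f(\ox)\subseteq\partial^-_{\varepsilon+\eta}g(\ox)\sd\partial^-_\eta h(\ox)\subseteq\partial^-_{\varepsilon+2\eta}f(\ox).$$

(b) If $\partial^-h_\eta$ is spongiously gap-continuous at $\ox$, then \eqref{formula} holds.
\end{theorem}

\begin{proof}
(a) Since $g=f+h$, Lemma \ref{key} (for $u\neq0$) and \eqref{zero} (for $u=0$) give
$$d^-f(\ox;u)-\eta\|u\|\leq d^-g(\ox;u)-\sigma_\eta(u)\leq d^-f(\ox;u)+\eta\|u\|\quad\forall u\in X.$$
By the left inequality, every $x^*\in\partial^-_\varepsilon f(\ox)$ satisfies \eqref{member}. By the right one, \eqref{member} implies $x^*\in\partial^-_{\varepsilon+2\eta}f(\ox)$.

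(b) The function $\|\cdot-\ox\|$ is affine on each ray issuing from $\ox$, so $h_\eta$ is directionally approximately starshaped at $\ox$. With $g_\eta:=g+\eta\|\cdot-\ox\|$ we have $f=g_\eta-h_\eta$, and Theorem \ref{main} yields
$$\partial^-_\varepsilon f(\ox)=\partial^-_\varepsilon g_\eta(\ox)\sd\partial^-h_\eta(\ox).$$
Adding $\eta\|\cdot-\ox\|$ to a function adds $\eta\|u\|$ to its Dini-Hadamard derivative at $\ox$ in the direction $u$. The two sets on the right are therefore $\partial^-_{\varepsilon+\eta}g(\ox)$ and $\partial^-_\eta h(\ox)$.
\end{proof}

\begin{remark}
By Example \ref{counter}, for no $\varepsilon\geq0$ and $\eta>0$ can the index $\varepsilon+2\eta$ in Theorem \ref{corrected}(a) be lowered, even if $X$ is finite dimensional and $g$ is also directionally approximately starshaped.
\end{remark}

\end{document}
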